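# Sharp Robustness Limits of Energy-Shaping Control for Hamiltonian Systems with State-Dependent Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe navigation requires a bound on how far a disturbance can push a robot from its regulation point. For energy-shaping control of a learned Hamiltonian model with constant mass, Li, Duong and Atanasov proved a bound linear in the disturbance magnitude. They left the case of a state-dependent mass open. This paper determines how far their result extends, for fully actuated systems in $\mathbb R^n$, $n\ge2$, with scalar gains. We consider bounded mass matrices whose derivative is bounded by a concave function of the distance to the regulation point. For this class we find the exact worst-case error that a disturbance can sustain, and we find the peak error within a factor of two. Under a constant derivative bound, both errors grow quadratically with the disturbance, with the same explicit leading constant. The whole class is input-to-state stable if and only if the derivative bound grows sublinearly. The lower bounds use a mass that is arbitrarily close to a constant and carries a spiral ripple. We apply the results to the clearance needed by a reference governor and to the torque tolerance of a heavily damped rigid body with attitude-dependent inertia.

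**Index Terms:** energy shaping, input-to-state stability, performance limits, reference governor

## I. Introduction

A reference governor keeps a robot safe by comparing a Lyapunov function with the distance to the nearest obstacle [2], [3]. Li, Duong and Atanasov [1] combine such a governor with a learned Hamiltonian model and an energy-shaping controller. They treat the model error as a disturbance of magnitude at most $\delta$ and obtain an ultimate position error proportional to $\delta$. The mass enters their constant only through its extreme eigenvalues [1, Thms. 1 and 3]. Their network learns a mass that depends on the configuration, but their analysis assumes a constant one, and they list the removal of this assumption as future work. Two questions arise: whether an error bound survives, and how small it can be.

The first question concerns input-to-state stability (ISS) [4] of proportional-derivative (PD) control [5]. Angeli [6] and Nunes and Hsu [7] prove ISS of PD-type loops for manipulators under the usual uniform bounds on the model. Angeli, Sontag and Wang [8] exhibit a PD-controlled manipulator that is not ISS, and its inertia is unbounded. Chan-Zheng et al. [9, Thm. 2] state ISS with a linear margin for a bounded mass and a strongly convex potential, using constants taken from a state-dependent matrix. Our examples show that a global statement of this kind needs a further hypothesis.

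The second question has been studied for constant mass, where the closed loop is linear and sharp ultimate bounds are available [10]. For variable mass, the standard tool is the energy plus a small cross term between position and momentum [11], often divided by a growing function of the position error [12]. This yields sufficient conditions. We know of no matching lower bounds for a variable mass.

In this paper we use a cross term of the same normalized type and show that one particular weight gives the optimal dissipation inequality. Optimality comes from a ripple of small amplitude and prescribed slope, a device familiar from Nash's corrugations [13]. Motion along the ripple produces a sideways force proportional to the squared speed, like lift on a wing. This force balances the controller's spring, while the disturbance pays for the damping.

The **contribution** is a matching pair of upper and lower bounds for the controller of [1], with full actuation, stiffness $k$ and damping $\gamma$. Let $n\ge2$, and let the mass be at most $m$, with derivative at most $L(|q|)$ for a positive concave function $L$.

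- The largest error that can be sustained is exactly an explicit radius $r_*(\delta)$. The peak error from rest lies between $r_*$ and $2r_*$. For constant $L$, both are asymptotic to $L\delta^2/(2k\gamma^2)$ as $\delta\to\infty$.
- All these systems are ISS if and only if $L(r)/r\to0$. If $L(r)/r\to\ell>0$, the threshold for unbounded motion is $\delta=\gamma\sqrt{2k/\ell}$. In particular, eigenvalue bounds on the mass alone give no error bound.
- For constant $L$, a path clearance above $2r_*$ suffices for safe tracking, and no clearance below $r_*$ suffices in general.
- On $SE(3)$, the same lower bounds hold. For attitude-dependent inertia we also locate the torque tolerance, with a relative error that vanishes for heavy damping.

## II. Problem Statement

Consider a system with configuration $q\in\mathbb R^n$, velocity $v=\dot q$, mass $M(q)$, potential energy $\mathcal U(q)$ and invertible input matrix $B(q)$. For a regulation point $g$, the control law is
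$$u=B(q)^{-1}\big(\nabla\mathcal U(q)-k(q-g)-\gamma v\big),\qquad k,\gamma>0. \tag{1}$$
Except in Sec. IV, we take $g=0$. Then (1) is the controller of [1, Thm. 3] with damping matrix $\gamma I$.

Let $|\cdot|$ be the Euclidean norm and $\partial_aM$ the derivative of $M$ in the direction $a$. With a matched disturbance $d$, the closed loop satisfies, for every vector $a$,
$$a^\top\frac{d}{dt}(Mv)=\tfrac12v^\top(\partial_aM)v+a^\top(d-e-\gamma v),\qquad e=kq. \tag{2}$$
Its shaped energy is $\mathcal H_d=\frac12v^\top Mv+\frac k2|q|^2$. Disturbances are measurable and locally bounded. Relations involving $d$ or time derivatives hold almost everywhere.

**Assumption 1.** The mass $M$ is symmetric, $C^2$ and uniformly positive definite, and for all $q,a$,
$$M(q)\preceq mI,\qquad \|\partial_aM(q)\|\le L(|q|)\,|a|.$$
Here $m>0$, and $L:[0,\infty)\to(0,\infty)$ is smooth and concave.

Denote this class by $\mathcal M(m,L)$. The main case is a constant $L$, such as a Lipschitz bound for a learned mass. Since $\dot{\mathcal H}_d=d^\top v-\gamma|v|^2\le|d|^2/(4\gamma)$, solutions exist for all $t\ge0$. A solution starts *from rest* if $q(0)=v(0)=0$.

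**Problem 1.** Determine the sustained, ultimate and peak errors
$$E_{\rm sus}=\sup\,\liminf_{t\to\infty}|q(t)|,\qquad E_{\rm ult}=\sup\,\limsup_{t\to\infty}|q(t)|,\qquad E_{\rm peak}=\sup\,\sup_{t\ge0}|q(t)|.$$
The outer supremum is over all $M\in\mathcal M(m,L)$ and all solutions from rest with $|d|\le\delta$.

## III. Stabilization with a State-Dependent Mass

### A. The critical radius

Define
$$P(r)=m+\tfrac12rL(r),\qquad \theta(r)=\min\Big\{k,\frac{\gamma^2}{2P(r)}\Big\},\qquad G(r)=\theta(r)\big(2k-\theta(r)\big)r^2. \tag{3}$$

To interpret $G$, consider circular motion of radius $r$ and angular rate $\Omega$, with a scalar mass of value $m$ and radial slope $L(r)$. The disturbance must supply a radial force $r(k-P\Omega^2)$ and a tangential force $\gamma r\Omega$. Substituting $s=k-P\Omega^2$ and minimizing $s^2+\gamma^2(k-s)/P$ over $s\le k$ gives $s=\theta$. Hence
$$G(r)=r^2\Big[\theta^2+\frac{\gamma^2(k-\theta)}{P}\Big]=\min_{\Omega\ge0}\,r^2\big[(k-P\Omega^2)^2+\gamma^2\Omega^2\big]. \tag{4}$$

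**Lemma 1.** The function $\theta$ is locally Lipschitz and nonincreasing, and $|(r\theta)'|\le\theta$. The function $G$ is strictly increasing, and $G(r)/r^2$ is nonincreasing. The limit $\ell=\lim_{r\to\infty}L(r)/r$ exists, and $G(r)\to\delta_\infty^2$ as $r\to\infty$, where
$$\delta_\infty=\gamma\sqrt{2k/\ell}\in(0,\infty].$$

*Proof.* A positive concave function on $[0,\infty)$ satisfies $0\le rL'\le L$. Thus $L/r$ is nonincreasing, $P$ is strictly increasing, and
$$0\le rP'\le2P,\qquad -2\theta\le r\theta'\le0 \tag{5}$$
away from the single possible corner of $\theta$. This gives the claims about $\theta$. Next,
$$G'=2kr\theta+2(r\theta)'\,r(k-\theta)\ge2r\theta^2.$$
The ratio $G/r^2$ is nonincreasing because $s(2k-s)$ increases on $[0,k]$. Finally, $\theta\to0$ and $r^2\theta\to\gamma^2/\ell$. ∎

For $0<\delta<\delta_\infty$, define the *critical radius* $r_*=r_*(\delta)$ and two related quantities by
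$$G(r_*)=\delta^2,\qquad \tau=\frac{m\delta^2}{k\gamma^2r_*^2},\qquad \bar r=\frac{r_*}{1-\min\{\tau,1/2\}}\le2r_*. \tag{6}$$
From $G\le k^2r^2$ and $G\le k\gamma^2r^2/P$ we get
$$\tau\le\min\{mk/\gamma^2,\ m/P(r_*)\}. \tag{7}$$
So $\bar r/r_*\to1$ both as $mk/\gamma^2\to0$ and as $\delta\to\delta_\infty$.

**Lemma 2.** Suppose that $L$ is constant. Then $r_*=\delta/k$ if and only if $\gamma^2\ge2mk+L\delta$. In all cases,
$$\max\{r_1,r_2,r_3\}\le r_*\le r_1+r_2+r_3,\qquad r_1=\frac\delta k,\quad r_2=\frac\delta\gamma\sqrt{\frac mk},\quad r_3=\frac{L\delta^2}{2k\gamma^2}.$$

*Proof.* We have $G(\delta/k)=\delta^2$ exactly when $\theta(\delta/k)=k$, which is the stated condition. The two bounds on $G$ used for (7) give $r_*\ge r_1$ and $r_*^2\ge r_2^2+r_3r_*$. This proves the lower bound.

At $r=r_*$, the minimizer in (4) satisfies $r_*(k-P\Omega^2)\le\delta$ and $\gamma r_*\Omega\le\delta$. Hence $r_*\le r_1+r_2^2/r_*+r_3\le r_1+r_2+r_3$. ∎

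The lengths $r_1$ and $r_2$ describe static deflection and resonance, and both occur for constant mass. The length $r_3$ is the cost of state dependence.

### B. Robustness analysis

Consider the Lyapunov function
$$\mathcal V=\mathcal H_d+\xi^\top Mv,\qquad \xi=\frac{\theta(|q|)}{\gamma}\,q, \tag{8}$$
which does not depend on $\delta$. Put
$$w=v+\xi,\qquad W(r)=\tfrac12\Big(k-\frac{m\theta(r)^2}{\gamma^2}\Big)r^2,\qquad c_\delta=\frac{kr_*^2}{2}\cdot\begin{cases}(1-\tau)^{-1},&\tau\le1/2,\\ 4\tau,&\tau\ge1/2.\end{cases}$$
Since $m\theta/\gamma^2\le1/2$ and $\theta\le k$, we have $W(r)\ge kr^2/4$. Also, $W$ is strictly increasing. The level $c_\delta$ is continuous in $\delta$ and tends to $0$ with $\delta$.

**Theorem 1.** Let $n\ge1$ and $M\in\mathcal M(m,L)$. Then $\mathcal V\ge W(|q|)+\frac12w^\top Mw$, and every solution of (2) satisfies
$$2\gamma\dot{\mathcal V}\le|d|^2-|d-\gamma w|^2-G(|q|). \tag{9}$$
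If $|d|\le\delta<\delta_\infty$, then each set $\{\mathcal V\le c\}$ with $c\ge c_\delta$ is forward invariant, and from every initial state
$$\limsup_{t\to\infty}\mathcal V\le c_\delta\le W(\bar r).$$
In particular, $\limsup_{t\to\infty}|q(t)|\le\bar r$, and solutions from rest satisfy $|q(t)|\le\bar r$ for all $t$.

*Proof.* See Appendix A. ∎

### C. Tightness analysis

The circular motions behind (4) ask the mass to have the largest allowed radial slope at every radius. A bounded, rotationally symmetric mass cannot do this. A mass with a spiral ripple can do it, up to an arbitrarily small loss, along one trajectory.

**Theorem 2.** Let $n\ge2$, $\varepsilon\in(0,1)$ and $\rho\in(0,\infty]$. There is a smooth scalar function $\mu$ with
$$(1-\varepsilon)m\le\mu\le m,\qquad M=\mu I\in\mathcal M(m,L),$$
and a solution of (2) from rest along which $|q(t)|$ is nondecreasing and
$$|d(t)|\le(1+\varepsilon)\sqrt{G(|q(t)|)}+\varepsilon. \tag{10}$$
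If $\rho<\infty$, then $|q(t)|=\rho$ for all large $t$. If $\rho=\infty$, then $|q(t)|\to\infty$.

*Proof.* See Appendix B. ∎

Together, the two theorems give our main result.

**Theorem 3.** Let $n\ge2$.

1. *Optimal dissipation.* For every $M\in\mathcal M(m,L)$, every solution from rest and every $T$,
$$\int_0^TG(|q|)\,dt\le\int_0^T|d|^2\,dt.$$
Any nonnegative Borel function $\tilde G$ with this property satisfies $\tilde G\le G$ on $(0,\infty)$.
2. *Worst-case error.* For $0<\delta<\delta_\infty$,
$$r_*=E_{\rm sus}\le E_{\rm ult}\le E_{\rm peak}\le\bar r\le2r_*.$$
3. *Stability threshold.* The closed loop is ISS for every $M\in\mathcal M(m,L)$ if and only if $\ell=0$. If $|d|\le\delta<\delta_\infty$, all solutions are bounded. If $\delta>\delta_\infty$, some mass in the class admits a solution from rest with $|d|\le\delta$ and $|q(t)|\to\infty$.
4. *Quadratic growth.* Let $L$ be constant. All three errors are asymptotic to $L\delta^2/(2k\gamma^2)$ as $\delta\to\infty$. Moreover, for each $\varepsilon\in(0,1)$ there is a single mass in the class that admits, for every $\delta>\varepsilon$, a solution from rest with $|d|\le\delta$ and
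$$\limsup_{t\to\infty}|q(t)|\ge\frac{L}{2k\gamma^2}\Big(\frac{\delta-\varepsilon}{1+\varepsilon}\Big)^2.$$

*Proof.* 1) Integrate (9), using $\mathcal V\ge0$ and $\mathcal V=0$ at rest. For maximality, apply the inequality for $\tilde G$ to the solution of Theorem 2 with finite $\rho$. Dividing by $T$ and letting $T\to\infty$ gives $\tilde G(\rho)\le\big((1+\varepsilon)\sqrt{G(\rho)}+\varepsilon\big)^2$. Now let $\varepsilon\to0$.

2) Part 1 and the strict monotonicity of $G$ give $E_{\rm sus}\le r_*$. For $\rho<r_*$, choose $\varepsilon$ with $(1+\varepsilon)\sqrt{G(\rho)}+\varepsilon\le\delta$. Theorem 2 then gives $E_{\rm sus}\ge\rho$. The bound on $E_{\rm peak}$ is in Theorem 1.

3) Inequality (9) implies
$$2\gamma\dot{\mathcal V}\le2|d|^2-\big(\tfrac12\gamma^2|w|^2+G(|q|)\big).$$
If $\ell=0$, both $\mathcal V$ and the bracket are continuous, positive definite and radially unbounded in $(q,v)$. This is the standard Lyapunov condition for ISS [4].

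Boundedness for $\delta<\delta_\infty$ follows from Theorem 1. If $\ell>0$ and $\delta>\delta_\infty$, use Theorem 2 with $\rho=\infty$ and $(1+\varepsilon)\delta_\infty+\varepsilon\le\delta$. The resulting unbounded solution also rules out ISS.

4) The asymptotics follow from part 2, Lemma 2 and (7). For the last claim, fix the mass of Theorem 2 with $\rho=\infty$, and put $\delta'=(\delta-\varepsilon)/(1+\varepsilon)$. Follow the solution of Theorem 2 until $|q|=r_*(\delta')$. Up to that time, $|d|\le\delta$.

Next set $d=0$. By Theorem 1, applied with arbitrarily small disturbance bounds, the state tends to rest. Once it is close enough, join it to rest by a cubic polynomial path of unit duration. The disturbance that (2) assigns to this path has magnitude below $\delta$. Repeat this cycle forever and apply Lemma 2. ∎

Given any $\delta>0$, the profile $L(r)=1+\ell r$ has $\delta_\infty<\delta$ when $\ell$ is large. Thus an arbitrarily small disturbance can drive the position to infinity for a suitable smooth mass that is arbitrarily close to a constant. Theorem 3 of [1] therefore has no extension to $n\ge2$ whose constants depend on the mass only through its eigenvalues. By part 4, adding a Lipschitz bound does not restore its linear dependence on $\delta$.

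## IV. Safe Tracking Using a Reference Governor

Let $L$ be constant, so that Theorem 1 applies at every regulation point $g$. Write $\mathcal V(q,v;g)$ for (8) with $q-g$ in place of $q$ in the spring energy and in $\xi$. The mass is still evaluated at $q$.

Let $\mathcal O$ be an open obstacle set, and let $D(g)=\min\{\operatorname{dist}(g,\mathcal O),d_{\max}\}$ be the distance sensed with range $d_{\max}$. Given a continuous path $\Gamma:[0,1]\to\mathbb R^n$ and a gain $k_g>0$, we use a governor of the type in [1], [2]:
$$g=\Gamma(\sigma),\qquad \dot\sigma=k_g\min\{1-\sigma,\max\{\Delta,0\}\},\qquad \Delta=W(D(g))-\mathcal V(q,v;g), \tag{11}$$
with $\sigma(0)=0$.

**Theorem 4.** Let $L$ be constant, $M\in\mathcal M(m,L)$ and $|d|\le\delta$. Suppose that $\min_\sigma D(\Gamma(\sigma))>\bar r$ and $\Delta(0)\ge0$. Then every solution under (1) and (11) avoids $\mathcal O$, and
$$\sigma(t)\to1,\qquad \limsup_{t\to\infty}|q(t)-\Gamma(1)|\le\bar r.$$
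For $n\ge2$, the threshold $\bar r$ cannot be replaced by a number below $r_*$, for any governor that keeps $g$ on the path.

*Proof.* Suppose that $\Delta(t_1)<0$. By continuity, there is a last time $t_0<t_1$ with $\Delta(t_0)=0$. On $[t_0,t_1]$ the point $g$ is constant. Since $W(D(g))>c_\delta$, the set $\{\mathcal V\le W(D(g))\}$ is invariant there, a contradiction. Hence $\Delta\ge0$ throughout. The state is therefore bounded, and $|q-g|\le D(g)$, so $q\notin\mathcal O$.

The parameter $\sigma$ increases to a limit $\sigma_\infty\le1$. Put $g_\infty=\Gamma(\sigma_\infty)$. Relative to the fixed point $g_\infty$, the disturbance is $d+k(g-g_\infty)$, and the second term tends to zero. Theorem 1 and the continuity of $c_\delta$ give $\limsup\mathcal V(q,v;g_\infty)\le c_\delta$. Thus $\liminf\Delta>0$, and (11) forces $\sigma_\infty=1$. The ultimate bound follows from $c_\delta\le W(\bar r)$.

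For the last claim, take $\Gamma\equiv0$ and $\mathcal O=\{|q|>\rho\}$, with $\rho<r_*$ and $d_{\max}\ge\rho$. The clearance is $\rho$, and every governor has $g\equiv0$. By Theorem 3, some solution from rest enters $\mathcal O$. ∎

## V. Application to Hamiltonian Dynamics on SE(3)

Consider a rigid body with position $q\in\mathbb R^3$, attitude $R$ and body twist $\zeta=(v,\omega)$, so that $\dot q=Rv$ and $\dot R=R\hat\omega$. Regulate it to $(0,I)$ with the fully actuated controller of [1] and damping $\gamma I$. That controller cancels the gyroscopic term. The closed loop is therefore (2) with $\zeta$ in place of $v$, with $\partial_a$ the derivative along the body twist $a$, and with
$$e=(kR^\top q,\ k_Re_R),\qquad e_R=\tfrac12(R-R^\top)^\vee.$$
Let $\vartheta\in[0,\pi]$ be the rotation angle of $R$. Then $|e_R|=\sin\vartheta$, and $\mathcal H_d$ gains the term $k_R(1-\cos\vartheta)$. Assumption 1 is read with the same $\partial_a$, and starting from rest now includes $R(0)=I$ and $\omega(0)=0$.

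### A. Position error

**Proposition 1.** Theorem 2 holds on $SE(3)$ with $M=\operatorname{diag}(\mu(q)I,mI)$. For constant $L$, the worst-case sustained position error lies between the critical radii computed with $L$ and with $L+2m$.

*Proof.* For this mass and zero disturbance torque, the set $\{R=I,\ \omega=0\}$ is invariant. On it, the dynamics are (2) in $\mathbb R^3$. This proves the first claim and the lower bound.

For the upper bound, define $P,\theta,G$ with $L+2m$, and take $\xi=(\theta R^\top q/\gamma,\,0)$. With $r=|q|$, Lemma 1 gives $|\dot\xi|\le\theta(1+r)|\zeta|/\gamma$. Since $m(1+r)+rL/2=P(r)$, condition (12) of Appendix A holds. Then (13) gives (9), and (14) gives $\mathcal V\ge0$. Integrating as in Theorem 3 completes the proof. ∎

### B. Attitude error

Translation invariance does not remove the effect. Let $M=\operatorname{diag}(m_TI,J(R))$ with constant $m_T$. This is the translation-invariant form of the model learned in the experiments of [1]. The attitude dynamics then decouple: they are (2) with $(J,\omega,k_Re_R)$ in place of $(M,v,e)$, and $d$ is the disturbance torque.

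**Theorem 5.** Consider all $C^2$ inertias with $0\prec J(R)\preceq mI$ and $\|\partial_aJ\|\le L|a|$, for a constant $L>0$. Define
$$\nu=\frac{5mk_R}{2\gamma^2},\qquad Q=\begin{cases}k_R^2,&k_RL\le\gamma^2,\\[2pt] 2k_R\gamma^2/L-\gamma^4/L^2,&k_RL\ge\gamma^2.\end{cases}$$

1. If $\delta^2<(1-\nu)Q$, every solution from rest with $|d|\le\delta$ satisfies $\vartheta(t)<\pi/2$ for all $t$.
2. If $\delta^2>Q$, then for every $\vartheta_1\in(0,\pi)$ there is an inertia in the class, and a solution from rest with $|d|\le\delta$, that reaches $\vartheta=\vartheta_1$. The inertia can be chosen scalar and arbitrarily close to $mI$.

*Proof.* See Appendix C. ∎

The torque tolerance is thus $\sqrt Q$, up to a factor that tends to one as $\nu\to0$, uniformly in $L$. Above $\sqrt Q$, none of the attitude domains $\operatorname{tr}(I-R)\le\alpha<4$ used in [1, Thm. 1] confines the solutions for the whole class.

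## VI. Evaluation

We evaluate (6) in $\mathbb R^3$ with the translational parameters of [1], namely $m=6.77$, $k=20$ and $\gamma=15$. We take $\delta=30$, the largest disturbance bound tested there. The static deflection is $\delta/k=1.5$, and $r_*\to1.52$ as $L\to0$. The entries below are rounded values of the formulas, not simulations.

| $L$ | Exact sustained error $r_*$ | Peak bound $\bar r$ | Least $\gamma$ for which $r_*=\delta/k$ |
|---|---|---|---|
| 10 | 2.01 | 3.02 | 23.9 |
| 100 | 10.19 | 10.32 | 57.2 |
| 1000 | 100.02 | 100.03 | 174.0 |

In each row, $r_*$ is approached by masses that differ from $6.77\,I$ by an arbitrarily small amount. A learned mass whose values look constant therefore does not, by itself, justify the constant-mass bound.

## VII. Conclusion

This paper determined the cost of a state-dependent mass for fully actuated energy-shaping control with scalar gains. In $\mathbb R^n$, $n\ge2$, the dissipation function, the sustained error and the ISS threshold are exact. The peak error, and the clearance for constant $L$, are determined within a factor of at most two, which tends to one for heavy damping or large disturbances. For constant $L$, the damping rule $\gamma^2\ge2mk+L\delta$ is necessary and sufficient to hold the sustained error at its static value.

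The lower bounds concern this controller under arbitrary bounded disturbances. They do not assert that training produces the extremal masses. The exact peak error and the case of matrix gains remain open.

## Appendix A. Proof of Theorem 1

**A general inequality.** Let $U_d$ be the shaped potential, so that $\dot U_d=e^\top v$. Let $\xi$ be any locally Lipschitz function of the configuration, and put $\mathcal V=\mathcal H_d+\xi^\top Mv$ and $w=v+\xi$. Taking $a=v$ and $a=\xi$ in (2) gives
$$\dot{\mathcal V}=d^\top w-\gamma|v|^2-\gamma\xi^\top v-\xi^\top e+\dot\xi^\top Mv+\tfrac12v^\top(\partial_\xi M)v.$$
Suppose that
$$\dot\xi^\top Mv+\tfrac12v^\top(\partial_\xi M)v\le\tfrac\gamma2|v|^2. \tag{12}$$
Completing squares then yields
$$2\gamma\dot{\mathcal V}\le|d|^2-|d-\gamma w|^2-\big(2\gamma\xi^\top e-\gamma^2|\xi|^2\big). \tag{13}$$
Also $\mathcal V=\frac12w^\top Mw+U_d-\frac12\xi^\top M\xi$, so
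$$\tfrac12w^\top Mw+U_d-\tfrac m2|\xi|^2\le\mathcal V\le\tfrac m2|w|^2+U_d. \tag{14}$$
These steps use only the form of (2), so they also apply in Sec. V.

**Dissipation.** Take $\xi$ from (8) and write $r=|q|$. The Jacobian of $\xi$ is symmetric, with eigenvalues $\theta/\gamma$ and $(r\theta)'/\gamma$. By Lemma 1, $|\dot\xi|\le\theta|v|/\gamma$. At the possible corner of $\theta$, the same bound follows from the local Lipschitz constant of $\xi$ and the continuity of $\theta$.

The left side of (12) is therefore at most
$$\frac\theta\gamma\Big(m+\frac{rL}2\Big)|v|^2=\frac{\theta P}\gamma|v|^2\le\frac\gamma2|v|^2.$$
The bracket in (13) equals $G(r)$, which proves (9). The lower bound on $\mathcal V$ follows from (14).

**Invariant sets.** Let $|d|\le\delta$ and $y=\gamma|w|/\delta-1$. Since
$$|d|^2-|d-\gamma w|^2\le\delta^2-(\gamma|w|-\delta)^2, \tag{15}$$
we have $2\gamma\dot{\mathcal V}\le-N$, where $N=G(r)-\delta^2(1-y^2)$ is a continuous function of the state.

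Suppose that $N\le0$. Then $|y|\le1$ and $r\le r_*$. Lemma 1 gives $G(r)\ge\delta^2r^2/r_*^2$, so $r^2\le r_*^2(1-y^2)$. By (14),
$$\mathcal V\le\frac{kr_*^2}2\big[1-y^2+\tau(1+y)^2\big]\le c_\delta.$$
For the last step, the bracket is maximized over $[-1,1]$ at $y=\tau/(1-\tau)$ if $\tau\le1/2$, and at $y=1$ otherwise.

Hence $N>0$ wherever $\mathcal V>c_\delta$, which proves invariance. On each compact set $\{c\le\mathcal V\le c'\}$ with $c>c_\delta$, the function $N$ has a positive minimum. Thus $\limsup\mathcal V\le c_\delta$.

**Position bound.** Put $\theta_*=\theta(r_*)$ and $\tau_1=m\theta_*^2/(k\gamma^2)$. By (3) and (6), $\tau=m\theta_*(2k-\theta_*)/(k\gamma^2)$. Hence $\tau_1\le\tau$ and $\tau+\tau_1=2m\theta_*/\gamma^2\le1$. Since $\theta(\bar r)\le\theta_*$,
$$W(\bar r)\ge\tfrac k2(1-\tau_1)\bar r^2\ge\tfrac k2\max\{1-\tau,\tau\}\,\bar r^2=c_\delta.\qquad∎$$

## Appendix B. Proof of Theorem 2

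It suffices to treat $n=2$. For larger $n$, let $\mu$ depend on the first two coordinates and keep the motion in their plane. The derivative bound persists because $L$ is nondecreasing.

Identify the plane with $\mathbb C$ and write $q=re^{i\phi}$. For $M=\mu I$, equation (2) reads
$$d=\mu\ddot q+\dot\mu\dot q-\tfrac12|\dot q|^2\nabla\mu+\gamma\dot q+kq. \tag{16}$$
We prescribe $\mu$ and $q(t)$, and then define $d$ by (16).

**Angular rate.** Let $C_0=\max\{2,\gamma^2/(mk)\}$ and $\eta=\varepsilon/C_0\le\varepsilon/2$. Put
$$m_0=(1-\eta)m,\qquad \lambda(r)=(1-\eta)L(r),\qquad \Omega(r)=\sqrt{\frac{k-(1-\eta)\theta(r)}{(1-\eta)P(r)}}.$$
The numerator lies in $[\eta k,k]$, and the denominator equals $m_0+r\lambda/2$. Thus $\Omega$ is positive and locally Lipschitz, with
$$m_0\Omega^2\le k,\qquad r\lambda\Omega^2\le2k. \tag{17}$$
By (5), $r|\Omega'|\le(1+1/\eta)\Omega$. Since $\lambda\ge\lambda(0)>0$, the functions $\Omega$, $r\Omega^2$ and $(1+r)|\Omega'|$ are all bounded on $[0,\infty)$.

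Define
$$d_0(r)=r\big[k-(m_0+\tfrac12r\lambda)\Omega^2+i\gamma\Omega\big]=r\big[(1-\eta)\theta+i\gamma\Omega\big].$$
We have $\gamma^2/P\le C_0\theta$ and $k\theta r^2\le G$. Together with (4), these give
$$|d_0|^2\le G+\frac{\eta}{1-\eta}\,\frac{k\gamma^2r^2}{P}\le(1+2\varepsilon)G\le(1+\varepsilon)^2G. \tag{18}$$

**The spiral.** Let $A\in(0,1]$ be small, and put $\Lambda(r)=\int_0^r\lambda$. The trajectory will follow the curve $\Lambda(r)=AY(\phi)$, $\phi\ge0$. We now define $Y$ and a ripple profile $F$.

If $\rho=\infty$, take
$$Y(\phi)=\phi,\qquad F(y,\phi)=\sin(y-\phi).$$

If $\rho<\infty$, put $y_1=\Lambda(\rho)/A$, which exceeds $2$ for small $A$. Take $Y(\phi)=y_1+Y_0(\phi-y_1)$, where $Y_0$ is a fixed smooth function with $0\le Y_0'\le1$, $Y_0(s)=s$ for $s\le-1$, and $Y_0(s)=0$ for $s\ge1$. The spiral then merges into the circle $r=\rho$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set
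$$F(y,\phi)=\sin(y-\phi)+\int_{-\infty}^y\beta(s-y_1)\big(1-\cos(s-\phi)\big)\,ds.$$
Here $\partial_yF$ is a convex combination of $\cos(y-\phi)$ and $1$. It equals $1$ when $y=\phi$ or $|y-y_1|\le1$.

In both cases $F$ is smooth and $2\pi$-periodic in $\phi$, and
$$|F|\le9,\qquad|\partial_\phi F|\le5,\qquad|\partial_yF|\le1,\qquad\partial_yF(Y(\phi),\phi)=1. \tag{19}$$

**The mass.** Let $r_0=\varepsilon/(2k)$. Fix a smooth cutoff $\chi(r)\in[0,1]$ that vanishes for $r\le r_0/2$ and equals $1$ for $r\ge r_0$. Define
$$\mu=m_0+A\,\chi(r)\,F\big(\Lambda(r)/A,\phi\big).$$
From here on, constants in $O(\cdot)$ are independent of $A$, $r$ and $t$. By (19),
$$|\mu-m_0|\le9A,\qquad\nabla\mu=\chi\lambda\,\partial_yF\,e^{i\phi}+O\Big(\frac A{1+r}\Big). \tag{20}$$
For small $A$, this gives $(1-2\eta)m\le\mu\le m$ and $|\nabla\mu|\le\lambda+\eta L(0)\le L$. So $\mu$ has the required properties.

**The trajectory.** Define
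$$r=\Lambda^{-1}(AY(\phi)),\qquad\dot\phi=\min\{t,1\}\,\Omega(r),\qquad\phi(0)=0.$$
Since $\Omega$ is positive, bounded and locally Lipschitz, $\phi$ exists for all time and tends to infinity. The curve $q(t)$ starts from rest and has a locally Lipschitz derivative. Its radius behaves as the theorem states.

Because $\lambda\ge\lambda(0)$ and $0\le\lambda'\le\lambda'(0)$, the derivatives of $r$ with respect to $\phi$ satisfy
$$r_\phi=AY'/\lambda=O(A),\qquad r_{\phi\phi}=AY''/\lambda-r_\phi^2\lambda'/\lambda=O(A).$$

**The disturbance.** For $t\le1$, the quantities $\phi,\dot\phi,\ddot\phi$ are bounded and $r=O(A)$. Thus $q,\dot q,\ddot q$ are $O(A)$. For small $A$, the mass is constant near this part of the trajectory, so $d=O(A)$.

For $t\ge1$, we have $\dot r=O(A)$ and $0\le\lambda\dot r\le A\Omega$. The bound on $(1+r)|\Omega'|$ gives $(1+r)\ddot\phi=O(A)$, and hence $\ddot r=O(A)$. Therefore
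$$\dot q=ir\Omega e^{i\phi}+O(A),\qquad\ddot q=-r\Omega^2e^{i\phi}+O(A),\qquad|\dot q|^2=r^2\Omega^2+\dot r^2=O(1+r).$$
Using (19), (20) and the boundedness of $r\Omega^2$, we estimate the first three terms of (16):
$$\begin{aligned}
\mu\ddot q&=-m_0r\Omega^2e^{i\phi}+O(A),\\
|\dot\mu\,\dot q|&\le\lambda\dot r\,|\dot q|+O\Big(\frac{A|\dot q|^2}{1+r}\Big)\le A\Omega(r\Omega+\dot r)+O(A)=O(A),\\
\tfrac12|\dot q|^2\nabla\mu&=\tfrac12\chi\lambda r^2\Omega^2e^{i\phi}+O(A).
\end{aligned}$$
Substitution gives
$$d\,e^{-i\phi}=d_0(r)+\tfrac12(1-\chi)\lambda r^2\Omega^2+O(A).$$
The middle term vanishes for $r\ge r_0$. For $r\le r_0$, it is at most $kr_0=\varepsilon/2$ by (17). Choose $A$ so small that the $O(A)$ terms in both time ranges are at most $\varepsilon/2$. Then (18) gives (10). ∎

## Appendix C. Proof of Theorem 5

With $x_0=\min\{k_R,\gamma^2/L\}$, we have
$$Q=x_0(2k_R-x_0)=\inf_{0<x<k_R}\big[x^2+2\gamma^2(k_R-x)/L\big]. \tag{21}$$

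**Part 1.** Let $x_1=\min\{k_R,\gamma^2/(L+2m)\}$ and $Q_1=x_1(2k_R-x_1)$. From $1/x_1\le1/x_0+2m/\gamma^2$ we get $x_0/x_1\le1+\nu$. Since also $x_1\le x_0$, it follows that $Q_1\ge Q/(1+\nu)$. The hypothesis thus gives
$$c:=\sqrt{1-\delta^2/Q_1}>\nu.$$

Take $\xi=x_1e_R/\gamma$. As in [14], $\dot e_R=\frac12(\operatorname{tr}(R)I-R^\top)\omega$. This matrix is normal, with eigenvalues $\cos\vartheta$ and $(1+e^{\pm i\vartheta})/2$, so $|\dot e_R|\le|\omega|$. The left side of (12) is then at most $x_1(m+L/2)|\omega|^2/\gamma\le\gamma|\omega|^2/2$. By (13) and (15),
$$2\gamma\dot{\mathcal V}\le\delta^2-(\gamma|w|-\delta)^2-Q_1\sin^2\vartheta.$$

Suppose that $\vartheta\le\pi/2$ and that the right side is nonnegative. Then $\cos\vartheta\ge c$ and $|w|\le2\delta/\gamma\le2k_R/\gamma$. By (14),
$$\mathcal V\le V_1:=k_R(1-c)+2mk_R^2/\gamma^2.$$
A solution from rest therefore satisfies $\mathcal V\le V_1$ up to the first time at which $\vartheta=\pi/2$. At such a time, (14) would give
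$$\mathcal V\ge k_R-\frac{mk_R^2}{2\gamma^2}=V_1+k_R(c-\nu)>V_1.$$
So no such time exists.

**Part 2.** By (21), choose $\lambda\in(0,L)$ and $x\in(0,k_R)$ with
$$\delta_1:=\sqrt{x^2+2\gamma^2(k_R-x)/\lambda}<\delta.$$
Choose $m_0<m$ as close to $m$ as desired, and choose $r_0\in(0,\vartheta_1)$ with $k_Rr_0<\delta-\delta_1$.

Write $R=\exp\hat z$ with $r=|z|=\vartheta<\pi$. Let $\mathbf n=z/r$, and let $\phi$ be the azimuth of $z$ about the axis $e_3$. Fix a smooth cutoff $\chi(z)\in[0,1]$ with compact support in $\{|z|<\pi\}\setminus\mathbb Re_3$, equal to $1$ on $\{z_3=0,\ r_0\le r\le\vartheta_1\}$. Set
$$J=\mu I,\qquad\mu=m_0+A\chi\sin(\lambda r/A-\phi).$$
This is smooth on $SO(3)$. Since $\dot r=\mathbf n^\top\omega$, the body-frame gradient of $\mu$ is $\chi\lambda\cos(\lambda r/A-\phi)\,\mathbf n+O(A)$. Hence $J$ is in the class for small $A$.

Follow the curve $z=r(\cos\phi,\sin\phi,0)$ from $\phi=0$ until $r=\vartheta_1$, where
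$$r=A\phi/\lambda,\qquad\dot\phi=\min\{t,1\}\,\Omega(r),\qquad\Omega^2=\frac{k_R-x}{m_0+\lambda\tan(r/2)}.$$
The rate $\Omega$ is smooth and positive on $[0,\vartheta_1]$, so this takes finite time. Along the curve, $\mu=m_0$ and the gradient of $\mu$ is $\chi\lambda\mathbf n+O(A)$. The axis-angle formula for the body angular velocity gives
$$\omega=\dot r\,\mathbf n+\dot\phi\,\mathbf b,\qquad\mathbf b=\sin r\,(e_3\times\mathbf n)-(1-\cos r)e_3,$$
where $\mathbf b\perp\mathbf n$ and $|\mathbf b|=2\sin(r/2)$.

For $t\le1$, we have $d=O(A)$, as in Appendix B. For $t\ge1$, we have $\omega=\Omega\mathbf b+O(A)$ and $\dot\omega=-\Omega^2\sin r\,\mathbf n+O(A)$. Put $S=\Omega|\mathbf b|$. The choice of $\Omega$ gives
$$m_0\Omega^2\sin r+\tfrac12\lambda S^2=(k_R-x)\sin r. \tag{22}$$
The disturbance determined by (2) is therefore
$$d=x\sin r\,\mathbf n+\gamma\Omega\mathbf b+\tfrac12(1-\chi)\lambda S^2\,\mathbf n+O(A).$$
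By (22), $S^2\le2(k_R-x)\sin r/\lambda$. The first two terms are orthogonal, so their sum has norm at most $\delta_1$. The third term vanishes for $r\ge r_0$ and has norm at most $k_Rr_0$ otherwise. Thus $|d|\le\delta$ for small $A$. ∎
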